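\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathcal{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Universal Stability of Junction Rules\\ in Dynamical Transportation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network version of the Cell Transmission Model needs a rule that divides scarce supply at junctions. Monotone rules are known to make the free-flow equilibrium globally stable in every network, and the FIFO rule is known not to. We determine exactly which rules give guarantees of this kind.

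First, we show that free flow is globally stable whenever the junctions are work conserving, that is, whenever no cell refuses traffic while it has unused supply. Priorities may be non-monotone, time-varying, or adversarial. Congestion clears within an explicit time.

Then, we prove two characterizations. A node model makes free flow globally stable in every network loaded below capacity if and only if it is work conserving. It excludes hysteresis in every network at every load if and only if it is monotone. We also compute, for every junction rule, the sharp threshold on the utilization of supply below which it can be inserted safely in any work-conserving network.

Finally, we show that, for concave demand and supply functions, constant merge priorities alone keep the queues bounded whenever some combination of speed limits, route control and metering can do so.
\end{abstract}

\section{Introduction}
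\label{sec:intro}

A road network whose demand is below capacity should return to free flow once an incident has been removed. Whether a macroscopic model predicts such a recovery depends on how it treats junctions. Along a road, the Cell Transmission Model \cite{Dag94} sets the flow to the smaller of the upstream demand and the downstream supply. At a congested junction, demands and supplies no longer determine the flows, and many node models have been proposed to fill the gap, e.g., see \cite{Dag95,Tam11,CAK}.

Lovisari, Como, Rantzer and Savla \cite{LCRS} placed such models in a common framework, in which a junction rule only has to respect demands, supplies and turning preferences, and to serve all the demand when this is possible. They proved that \emph{monotone} rules make the dynamics non-expansive in the $\ell_1$ norm, and deduced that the free-flow equilibrium is globally asymptotically stable on every topology. They showed that this fails for the First In First Out (FIFO) rule, observed that it survives for some non-monotone rules on special networks, and named the extension to non-monotone dynamics as the first direction for further work. Their framework makes it possible to ask a question about all rules at once: \emph{which node models guarantee recovery in every network?}

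We show that the answer is work conservation: the inflow of every cell must equal the smaller of its supply and of the demand directed to it. How this inflow is divided among competing cells is irrelevant. Two work-conserving trajectories need not preserve their order, but each of them preserves its order relative to a trajectory in free flow, and this is enough. Conversely, if a node model wastes supply in a single state of a single junction, then some network built entirely on that model fails to recover. The difficulty in the converse is that the network has to be assembled from junctions about which almost nothing is known.

Then, we identify the property for which monotonicity is needed. A node model is monotone if and only if no network built on it exhibits hysteresis, meaning that an equilibrium never coexists with a growing queue or with a separate family of equilibria. In particular, no choice of norms, even one adapted to each network, extends the contraction principle of \cite{LCRS} to a larger class of node models.

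Earlier global results concern particular rules or topologies. They include the analysis of freeways in \cite{Gomes08}, of FIFO networks without diverges or with polytree topology in \cite{CA15,CA16}, the sufficient conditions of \cite{KP14}, and the mixed monotonicity test for partial FIFO rules in \cite{CAK}. On the negative side, gridlock on a FIFO ring is classical, see \cite{Dag96} and \cite[Example 6]{LCRS}, and a computer-assisted proof that acyclic FIFO networks need not return to free flow is reported in \cite[Section 10.40.1]{Senge26}. We know of no earlier condition on node models that is both necessary and sufficient. The term universal stability is borrowed from adversarial queueing theory \cite{AAFLLK}. Our converse results follow the philosophy of the converse passivity theorem \cite{CH88}, which destabilizes a non-passive system by a passive environment. The use of $\ell_1$ inequalities relative to a restricted family of reference states is familiar from conservation laws with discontinuous flux \cite{AP05,AKR11}, and the equivalence between order preservation and $\ell_1$ non-expansiveness for conservative maps is due to \cite{CT80}.

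The main contributions are the two characterizations, Theorems~\ref{thm:universal} and~\ref{thm:hysteresis}, and the sharp threshold in Theorem~\ref{thm:threshold}. Section~\ref{sec:model} presents the model and several examples. Section~\ref{sec:stability} proves the stability results, and Section~\ref{sec:converse} their converses. Section~\ref{sec:control} derives consequences for control, and Section~\ref{sec:conclusions} concludes. The network construction used in the converses is given in Appendix~\ref{app:technical}.

\subsection{Notation}

Inequalities, minima and positive parts $[\,\cdot\,]_+$ of vectors are taken entrywise. We write $\mathbf 1$ for the all-one vector, $M^\top$ for the transpose of $M$, and $|\A|$ for the cardinality of $\A$. A prime marks a second state of a junction or network. A \emph{binary merge} has two incoming cells and one outgoing cell, and a \emph{binary diverge} has one incoming cell and two outgoing cells.

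\section{Dynamical transportation networks and junction rules}
\label{sec:model}

We use the model of \cite{LCRS}. The cells $i\in\E$ are the links of a finite directed multigraph without self-loops. The on-ramps $\R$ come from the external world, the off-ramps $\R^o$ lead to it, and all other nodes are junctions. Cell $i$ has a density $\rho_i$ and a locally Lipschitz, strictly increasing demand function $d_i$ with $d_i(0)=0$. If $i\notin\R$, then $\rho_i\in[0,B_i]$, and the supply function $s_i$ is Lipschitz, non-increasing, and vanishes exactly at the jam density $B_i$. On an on-ramp, $\rho_i\in\RR_+$ and $s_i\equiv+\infty$. The resulting state space is denoted by $\S$.

The turning preferences $R_{ij}\ge0$ vanish unless $j$ leaves the junction that $i$ enters, and $\sum_jR_{ij}=1$ for $i\notin\R^o$. We call $i$ a \emph{predecessor} of $j$ if $R_{ij}>0$. We assume that every $j\notin\R$ has a predecessor, and that an off-ramp can be reached from every cell along positive entries of $R$. Thus $(I-R^\top)^{-1}$ exists and is nonnegative. The demand directed to cell $j$ is $D_j(\rho)=\sum_iR_{ij}d_i(\rho_i)$.

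Given an inflow vector $\lambda\ge0$ supported on $\R$, the densities obey
\begin{equation}\label{eq:dyn}
\dot\rho_i=\lambda_i+\sum_kf_{ki}-
\begin{cases}\sum_kf_{ik},& i\notin\R^o,\\ d_i(\rho_i),& i\in\R^o,\end{cases}
\end{equation}
where the flows between cells satisfy
\begin{equation}\label{eq:constraints}
0\le f_{ij}\le R_{ij}d_i(\rho_i),\qquad \sum_if_{ij}\le s_j(\rho_j).
\end{equation}
A \emph{trajectory} is a locally absolutely continuous $\rho:\RR_+\to\S$, together with measurable flows, for which \eqref{eq:dyn} and \eqref{eq:constraints} hold almost everywhere. Nothing is assumed about the mechanism that selects the flows. For $0<\gamma\le1$, we call the flows, or the trajectory, \emph{$\gamma$-efficient} if
\begin{equation}\label{eq:efficient}
\sum_if_{ij}\ge\min\{D_j(\rho),\gamma s_j(\rho_j)\},\qquad j\notin\R,
\end{equation}
and \emph{work conserving} if this holds with $\gamma=1$. The network is in \emph{free flow} when $f_{ij}=R_{ij}d_i(\rho_i)$ for all $i,j$.

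The capacity of cell $i$ is $C_i=\sup_{\rho_i}\min\{d_i(\rho_i),s_i(\rho_i)\}$. Since demand increases and supply does not,
\begin{equation}\label{eq:capacity}
d_i(\rho_i)<C_i\quad\Longrightarrow\quad s_i(\rho_i)\ge C_i .
\end{equation}
Put $f^*=(I-R^\top)^{-1}\lambda$. A constant inflow is \emph{subcritical} if $f^*_i<C_i$ for all $i$. In this case we define the \emph{free-flow equilibrium} and its \emph{utilization} by
\[
\rho_i^*=d_i^{-1}(f_i^*),\qquad u=\max_{j\notin\R}\frac{f_j^*}{s_j(\rho_j^*)} .
\]
By \eqref{eq:capacity}, $u\le\max_jf_j^*/C_j<1$. Conversely, if some state satisfies $d_i(\rho_i)=f_i^*<s_i(\rho_i)$ for all $i$, then the inflow is subcritical.

Consider now a junction with $n$ incoming and $m$ outgoing cells. Its block of $R$ is an $n\times m$ stochastic matrix with no zero column. A \emph{state} of the junction is a vector $\xi=(d,s)\in\RR_+^n\times\RR_+^m$ of incoming demands and outgoing supplies, and we again write $D_j=\sum_iR_{ij}d_i$.

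\begin{definition}\label{def:rule}
A \emph{junction rule} is a locally Lipschitz map $\Phi:\xi\mapsto(f_{ij})$ such that $0\le f_{ij}\le R_{ij}d_i$ and $\sum_if_{ij}\le s_j$, and such that $f_{ij}=R_{ij}d_i$ for all $i,j$ whenever $D\le s$. A \emph{node model} assigns a junction rule to every stochastic matrix with no zero column. A network is \emph{built on} a node model if each junction, with its cells listed in some order, follows the rule assigned to its block of $R$.
\end{definition}

When every junction follows a rule, \eqref{eq:dyn} has a unique solution from every initial state. For a subcritical inflow, $\rho^*$ is an isolated equilibrium, because all nearby states are in free flow.

We write $a_i=\sum_jf_{ij}$ and $b_j=\sum_if_{ij}$ for the flows that enter and leave the junction. The \emph{efficiency} of a rule is
\begin{equation}\label{eq:eta}
\eta(\Phi)=\inf\bigl\{\,b_j(\xi)/s_j:\ b_j(\xi)<D_j,\ s_j>0\,\bigr\}\in[0,1],
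\end{equation}
where the infimum is over all states and outgoing cells. It is the largest $\gamma\le 1$ for which $b_j\ge\min\{D_j,\gamma s_j\}$ always holds. The rule is \emph{work conserving} if $\eta(\Phi)=1$, that is, if $b_j=\min\{D_j,s_j\}$. It is \emph{monotone} if raising the demand of one incoming cell, or lowering the supply of one outgoing cell, neither increases the outflow $a_i$ nor decreases the inflow $b_j$ of any other cell. Networks of monotone rules are monotone in the sense of \cite{LCRS}. A node model is work conserving, or monotone, if all its rules are.

\begin{example}\label{ex:proportional}
The proportional non-FIFO rule $f_{ij}=R_{ij}d_i\min\{1,s_j/D_j\}$, with $f_{ij}=0$ if $D_j=0$, is work conserving and monotone \cite[Example 3]{LCRS}.
\end{example}

\begin{example}\label{ex:priority}
Let $p_{ij}\ge0$ with $\sum_ip_{ij}=1$. First grant each movement the flow $\min\{R_{ij}d_i,p_{ij}s_j\}$, and then apply the proportional rule to the remaining demands and supplies. At a binary merge this is the priority rule of \cite{Dag95}. It is work conserving even if the priorities depend on the state, whereas monotonicity is then easily lost. For instance, a binary merge that favors the lighter stream through $p_1=(1+d_2)/(2+d_1+d_2)$ has $a_1=p_1s$ when both demands exceed $s$, and this increases with $d_2$. Priorities that depend on time, on the past, or on distant cells also produce work-conserving trajectories.
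\end{example}

\begin{example}\label{ex:drop}
For $0<\gamma<1$, the rule $f=\min\{d,\max\{2s-d,\gamma s\}\}$ between two consecutive cells models a drop in discharge under congestion. Its efficiency is $\gamma$.
\end{example}

\begin{example}\label{ex:mixture}
At a binary diverge with preferences $R_1,R_2$, the mixture model of \cite[Example 4]{LCRS} is
\[
b_j=R_j\bigl(\theta\min\{m_1,m_2\}+(1-\theta)m_j\bigr),\qquad m_j=\min\{d,s_j/R_j\},
\]
and $\theta=1$ gives FIFO. At a merge it is the proportional rule. If $\theta>0$ and $s_1<R_1d$, then $b_2<D_2$ however large $s_2$ is. Hence the diverge has efficiency zero.
\end{example}

\section{Stability analysis}
\label{sec:stability}

The results of this section hold for arbitrary trajectories satisfying \eqref{eq:efficient}. Let $\rho,x\in\S$ be two states, with flows $f$ and $y$. We say that $\A\subseteq\E$ \emph{separates} them if $\rho_i\ge x_i$ on $\A$ and $\rho_i\le x_i$ off $\A$. Put
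\[
\Delta_j(\A)=\begin{cases}
\sum_{i\notin\A}(y_{ij}-f_{ij}),& j\in\A,\\[2pt]
\sum_{i\in\A}(f_{ij}-y_{ij}),& j\notin\A.
\end{cases}
\]
If $\rho$ and $x$ solve \eqref{eq:dyn} with inflows $\lambda$ and $\mu$, then, for almost every $t$,
\begin{align}
\frac{\de}{\de t}\|[\rho-x]_+\|_1
&=\sum_{i\in\A}(\lambda_i-\mu_i)-\sum_{i\in\R^o\cap\A}|d_i(\rho_i)-d_i(x_i)|-\sum_j\Delta_j(\A),
\label{eq:plus}\\
\frac{\de}{\de t}\|[x-\rho]_+\|_1
&=\sum_{i\notin\A}(\mu_i-\lambda_i)-\sum_{i\in\R^o\setminus\A}|d_i(\rho_i)-d_i(x_i)|-\sum_j\Delta_j(\A),
\label{eq:minus}
\end{align}
with $\A=\{i:\rho_i>x_i\}$ in \eqref{eq:plus} and $\A=\{i:\rho_i\ge x_i\}$ in \eqref{eq:minus}. These identities follow by summing \eqref{eq:dyn} over $\A$ and over its complement. The next lemma replaces monotonicity.

\begin{lemma}\label{lem:cut}
Let $f$ and $y$ be $\gamma$-efficient flows at $\rho$ and $x$. Suppose that every $j\notin\R$ satisfies one of the following:
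\begin{enumerate}
\item[(a)] $D_j(x)\le\gamma s_j(x_j)$;
\item[(b)] $\gamma=1$, and $j$ has only one predecessor.
\end{enumerate}
Then $\Delta_j(\A)\ge0$ for every $j$ and every separating set $\A$.
\end{lemma}

\begin{proof}
For an on-ramp, $\Delta_j(\A)=0$. In case (a), $y_{ij}=R_{ij}d_i(x_i)$ for all $i$, so that
\begin{equation}\label{eq:outside}
f_{ij}\le R_{ij}d_i(\rho_i)\le y_{ij},\qquad i\notin\A .
\end{equation}
This proves the claim for $j\in\A$. Let $j\notin\A$. If $\sum_if_{ij}=D_j(\rho)$, then $f_{ij}=R_{ij}d_i(\rho_i)\ge y_{ij}$ for every $i\in\A$. Otherwise, \eqref{eq:efficient} gives
\begin{equation}\label{eq:full}
\sum_if_{ij}\ge\gamma s_j(\rho_j)\ge\gamma s_j(x_j)\ge\sum_iy_{ij},
\end{equation}
and the claim follows by subtracting the inequalities \eqref{eq:outside}.

In case (b), let $i$ be the predecessor. Then $f_{ij}=\min\{R_{ij}d_i(\rho_i),s_j(\rho_j)\}$, and the same formula gives $y_{ij}$ at $x$. It is non-decreasing in $\rho_i$ and non-increasing in $\rho_j$, which proves the claim.
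\end{proof}

Call a state $x$ \emph{uncontested} if $D_j(x)\le s_j(x_j)$ for every cell with more than one predecessor. Every state in free flow is uncontested.

\begin{proposition}\label{prop:comparison}
Let $\rho$ and $x$ be work-conserving trajectories with inflows $\lambda(t)$ and $\mu(t)$, and let $x(t)$ be uncontested for all $t$. Then
\[
\|[\rho(t)-x(t)]_+\|_1\le\|[\rho(0)-x(0)]_+\|_1+\int_0^t\|[\lambda(\tau)-\mu(\tau)]_+\|_1\,\de\tau ,
\]
and the same inequality holds with $(\rho,\lambda)$ and $(x,\mu)$ exchanged. The demand functions, supply functions and turning preferences may depend on time, and the demands need only be non-decreasing.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:cut} at almost every time and integrate \eqref{eq:plus} and \eqref{eq:minus}. Strict increase of the demands was not used in the lemma.
\end{proof}

\begin{theorem}\label{thm:GAS}
Let the inflow be constant and subcritical, with utilization $u<\gamma\le1$. Choose $\delta>0$ so that the equations
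\begin{equation}\label{eq:delta}
d_i(x_i)=\bigl[(I-R^\top)^{-1}(\lambda+\delta\mathbf 1)\bigr]_i,\qquad i\in\E,
\end{equation}
define a state $x\in\S$ with $D_j(x)\le\gamma s_j(x_j)$ for all $j$. Then every $\gamma$-efficient trajectory has the following properties:
\begin{enumerate}
\item[(i)] it is in free flow for almost every $t\ge\|[\rho(0)-\rho^*]_+\|_1/\delta$;
\item[(ii)] $\|\rho(t)-\rho^*\|_1$ is non-increasing and tends to zero.
\end{enumerate}
In particular, this holds for all work-conserving trajectories at every subcritical inflow.
\end{theorem}

\begin{proof}
Every small $\delta$ is admissible, because $D_j(\rho^*)=f_j^*<\gamma s_j(\rho_j^*)$ for $j\notin\R$. The state $x\ge\rho^*$, with flows $y_{ij}=R_{ij}d_i(x_i)$, is a constant solution of \eqref{eq:dyn} with the fictitious inflow $\mu=\lambda+\delta\mathbf 1$. By \eqref{eq:plus} and Lemma~\ref{lem:cut},
\[
\frac{\de}{\de t}\|[\rho-x]_+\|_1\le-\delta\,|\{i:\rho_i>x_i\}| .
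\]
Hence $\rho\le x$ from the time stated in (i) onwards. Then $D_j(\rho)\le D_j(x)\le\gamma s_j(x_j)\le\gamma s_j(\rho_j)$, and \eqref{eq:efficient} gives (i).

The distance in (ii) is non-increasing by \eqref{eq:plus}, \eqref{eq:minus} and Lemma~\ref{lem:cut}, applied with $\rho^*$ in place of $x$. For large $t$, the bounded function $\rho$ solves $\dot\rho_j=\lambda_j+D_j(\rho)-d_j(\rho_j)$. Let $\overline z_j$ and $\underline z_j$ be the upper and lower limits of $d_j(\rho_j(t))$. Each is approached along times at which $\dot\rho_j\to0$, so that $\overline z\le\lambda+R^\top\overline z$ and $\underline z\ge\lambda+R^\top\underline z$. Therefore $\overline z\le f^*\le\underline z$, and $\rho(t)\to\rho^*$.
\end{proof}

The dual graph criterion of \cite[Proposition 2]{LCRS} also extends, provided that congestion does not reach back through a merge. For an uncontested state $x$, let $\H(x)$ be the graph on $\E$ that has, for each pair with $R_{ij}>0$,
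\begin{itemize}
\item a forward link $(i,j)$, if $D_j(x)<s_j(x_j)$;
\item a backward link $(j,i)$, if $D_j(x)>s_j(x_j)$ and $s_j$ is strictly decreasing near $x_j$.
\end{itemize}
As in \cite{LCRS}, it is \emph{rooted} if every cell has a directed path to an off-ramp. Note that all work-conserving rules give the same flows at $x$.

\begin{proposition}\label{prop:rooted}
Let $x$ be an uncontested equilibrium, with work-conserving flows, for a constant inflow. If $\H(x)$ is rooted, then $\|\rho(t)-x\|_1$ is non-increasing and tends to zero along every work-conserving trajectory with that inflow.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:comparison}, $\|[\rho-x]_+\|_1$ and $\|[x-\rho]_+\|_1$ are non-increasing. Thus $\rho$ is bounded and Lipschitz. Given $t_k\to\infty$, pass to a subsequence along which $\rho(t_k+\cdot)$ converges locally uniformly and the flows converge weakly-$*$. Since \eqref{eq:dyn}--\eqref{eq:efficient} are linear in the flows and continuous in the densities, the limit is a work-conserving trajectory, which we again call $\rho$. Both distances are constant along it. It suffices to show that it equals $x$.

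At almost every time, all terms in \eqref{eq:plus} and \eqref{eq:minus} vanish. In particular, $\mathcal P=\{i:\rho_i>x_i\}$ and $\mathcal N=\{i:\rho_i<x_i\}$ contain no off-ramp. No link of $\H(x)$ can leave either set:
\begin{itemize}
\item A forward link $(i,j)$ leaving $\mathcal P$ gives $\Delta_j(\mathcal P)>0$. Indeed, either all demand for $j$ is served and $f_{ij}>y_{ij}$, or \eqref{eq:full} holds with a strict last inequality.
\item A forward link $(i,j)$ leaving $\mathcal N$ makes \eqref{eq:outside} strict, so $\Delta_j(\E\setminus\mathcal N)>0$.
\item A backward link $(j,i)$ leaving $\mathcal P$ gives $f_{ij}\le s_j(\rho_j)<s_j(x_j)=y_{ij}$, so $\Delta_j(\mathcal P)>0$.
\item A backward link $(j,i)$ leaving $\mathcal N$ gives $f_{ij}\ge\min\{D_j(x),s_j(\rho_j)\}>y_{ij}$, so $\Delta_j(\E\setminus\mathcal N)>0$.
\end{itemize}
As $\H(x)$ is rooted, both sets are empty. By continuity, $\rho\equiv x$.
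\end{proof}

Work conservation also prevents a local overload from causing a larger loss of throughput. The vector $z$ below solves the traffic equation of an overloaded network with unlimited storage \cite{GM84}.

\begin{proposition}\label{prop:overload}
For any constant inflow, let $z$ be the least nonnegative solution of $z=\min\{C,\lambda+R^\top z\}$. Every work-conserving trajectory satisfies $\liminf_{t\to\infty}d_j(\rho_j(t))\ge z_j$ for all $j$, and
\[
\liminf_{t\to\infty}\sum_{j\in\R^o}d_j(\rho_j(t))\ge\sum_i\lambda_i-\sum_j[f_j^*-C_j]_+ .
\]
\end{proposition}

\begin{proof}
The iterates $z^0=0$, $z^{k+1}=\min\{C,\lambda+R^\top z^k\}$ increase to $z\le f^*$. Suppose that $\liminf d_i(\rho_i)\ge z_i^k$ for all $i$, and let $0\le c<\bar c<z_j^{k+1}$. For large $t$ we have $\lambda_j+D_j(\rho)\ge\bar c$. If also $d_j(\rho_j)\le c$, then $s_j(\rho_j)\ge\bar c$ by \eqref{eq:capacity}, and so $\dot\rho_j\ge\bar c-c$. Hence $d_j(\rho_j)\ge c$ eventually, and the first claim follows by induction. For the second, sum the entries of $z=\lambda+R^\top z-[\lambda+R^\top z-C]_+$ and use $\lambda+R^\top z\le f^*$.
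\end{proof}

\section{Characterization of node models}
\label{sec:converse}

We now turn to necessity, starting with an example of the mechanism by which wasted supply sustains congestion. It uses the value $\theta=0.8$ from the simulations of \cite{LCRS}.

\begin{example}\label{ex:six}
An on-ramp $1$ with inflow $32$ splits into cells $2$ and $3$. Cell $2$ splits into cell $4$ and an off-ramp $5$. Cells $3$ and $4$ merge into an off-ramp $6$. Both diverges have preferences $(1/2,1/2)$, all demands are $d_i(\rho_i)=\rho_i$, and every junction follows the mixture model with $\theta=0.8$. The table lists the supplies, the free-flow equilibrium, and a second solution $\rho(t)$ with its outflows.
\begin{center}
\begin{tabular}{c|cccccc}
cell & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
supply & $\infty$ & $51-2\rho$ & $136-\rho$ & $25-\rho$ & $50-\rho$ & $50-\rho$\\
capacity & $\infty$ & 17 & 68 & 12.5 & 25 & 25\\
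$\rho^*=f^*$ & 32 & 16 & 16 & 8 & 8 & 24\\ \hline
$\rho(t)$ & $112+t$ & 20 & 80 & 20 & 6 & 25\\
outflow & 31 & 11 & 20 & 5 & 6 & 25
\end{tabular}
\end{center}
Indeed, $f_{12}=11$, $f_{13}=0.8\cdot11+0.2\cdot56=20$, $f_{24}=5$, $f_{25}=0.8\cdot5+0.2\cdot10=6$, and the merge divides its supply $25$ in the ratio $80:20$. The network is acyclic and subcritical, yet its queue grows forever. The queue on cell $2$ diverts traffic to cell $3$, which takes supply from cell $4$, which in turn blocks cell $2$.
\end{example}

To reproduce this for an arbitrary node model, we must impose flows on merges whose priorities are unknown. The following lemma provides enough freedom.

\begin{lemma}\label{lem:merge}
Consider a work-conserving rule for a binary merge, and let $0\le\beta\le\alpha$ and $M\ge\alpha+\beta$. There is a state with supply $\alpha+\beta$ in which one incoming cell, called the main input, has demand $M$ and outflow $\alpha$, while the other, called the side input, has demand at least $\beta$ and outflow $\beta$.
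\end{lemma}

\begin{proof}
When both demands equal $M$, the outflows sum to $\alpha+\beta$, so one of them is at least $\beta$. Lower the demand of that cell continuously to $\beta$. The total flow stays equal to $\alpha+\beta$, and the outflow of that cell ends at a value at most $\beta$. At some point it therefore equals $\beta$.
\end{proof}

All networks constructed below have demands $d_i(\rho_i)=\rho_i$ and, except on on-ramps, decreasing affine supplies. We describe two states of such a network by giving two pairs (demand, supply) for each cell. Two nonnegative pairs are realized by one such cell if they coincide and are nonzero, or if the pair with the larger demand has the strictly smaller supply.

\begin{definition}\label{def:defect}
Let $\xi=(d,s)$ and $\xi'=(d',s')$ be states of a junction rule, with positive entries and with flows $(a,b)$ and $(a',b')$. They form a \emph{defect} if the cells of the junction can be divided into the following three classes, the second of which is nonempty:
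\begin{itemize}
\item \emph{heavy} cells: incoming with $d_i>d_i'$ and $a_i'>0$, or outgoing with $s_j<s_j'$ and $b_j>0$;
\item \emph{light} cells: incoming with $d_i<d_i'$ and $a_i>a_i'$, or outgoing with $s_j>s_j'$ and $b_j<b_j'$;
\item \emph{neutral} cells: incoming with $a_i=a_i'$.
\end{itemize}
\end{definition}

Relative to $\xi'$, the junction in state $\xi$ moves mass from the cells that are less dense to those that are denser. Every such pair of states can be sustained by a network.

\begin{lemma}\label{lem:realization}
Let $(\xi,\xi')$ be a defect of a rule $\Phi$, and let work-conserving rules be given for the binary merge and all binary diverges. There are an acyclic network and a constant inflow with the following properties:
\begin{enumerate}
\item[(i)] one junction follows $\Phi$, and the others are binary merges and diverges with the given rules;
\item[(ii)] there is an equilibrium, and there is a solution in which one on-ramp queue grows linearly while all other densities are constant.
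\end{enumerate}
Suppose in addition that no incoming cell is light and that, for some $\ell\le1$, we have $\sum_iR_{ij}d_i'<\ell s_j'$ for all outgoing $j$. Then the inflow can be taken subcritical, with utilization less than $\ell$.
\end{lemma}

The proof is in Appendix~\ref{app:technical}. Our first application shows that the efficiency \eqref{eq:eta} is a sharp threshold for every rule.

\begin{theorem}\label{thm:threshold}
Let $\Phi$ be any junction rule.
\begin{enumerate}
\item[(i)] In a subcritical network in which every junction follows $\Phi$ or a work-conserving rule, $\rho^*$ is globally asymptotically stable if $u<\eta(\Phi)$.
\item[(ii)] If $\eta(\Phi)<\ell\le1$, there is an acyclic subcritical network with $u<\ell$ that has an unbounded solution. One junction follows $\Phi$, and the others are binary merges and diverges with any prescribed work-conserving rules.
\end{enumerate}
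\end{theorem}

\begin{proof}
Point (i) is Theorem~\ref{thm:GAS} with $\gamma=\eta(\Phi)$. For (ii), take a state $\xi$ and an outgoing cell $q$ with $b_q<\min\{D_q,\ell s_q\}$. By continuity we may assume that $\xi$ has positive entries, so that every $D_j$ is positive. Let $\mathcal Q=\{j:b_j=0\}$ if this set is nonempty, and $\mathcal Q=\{q\}$ otherwise. In both cases there is $c\in(0,1)$ with
\[
b_j<cD_j<\ell s_j,\qquad j\in\mathcal Q .
\]
Put $d'=cd$. Choose $s_j'\in(cD_j/\ell,s_j)$ for $j\in\mathcal Q$, and $s_j'>\max\{cD_j/\ell,s_j\}$ for $j\notin\mathcal Q$. The state $\xi'$ is in free flow, so $a'=cd$ and $b'=cD$. The cells in $\mathcal Q$ are light and all others are heavy. Lemma~\ref{lem:realization} applies, including its last assertion.
\end{proof}

A node model might conceivably be stable when used at every junction, although it is unsafe in combination with other rules. The next lemma excludes this.

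\begin{lemma}\label{lem:homogeneous}
If a node model is not work conserving, then some subcritical network built on it has an unbounded solution or an equilibrium different from $\rho^*$.
\end{lemma}

\begin{proof}
We treat in turn the binary merge, the binary diverges, and the remaining rules. By continuity, a rule that is not work conserving fails to be so in a state with positive entries.

\emph{Case 1: the binary merge is not work conserving.} Take a positive state with $b=a_1+a_2<\min\{d_1+d_2,s\}$. Let two on-ramps with inflows $a_1,a_2$ merge into an off-ramp whose supply at density $b$ is $s$. The inflow is subcritical and $\rho^*=(a_1,a_2,b)$, while $(d_1,d_2,b)$ is a different equilibrium.

\emph{Case 2: the binary merge is work conserving, but some binary diverge is not.} Call its incoming cell $i$ and its outgoing cells $j,q$. Take a positive state with $b_q<\min\{R_{iq}d,s_q\}$. If $b_j=0$, exchange the names of $j$ and $q$, which preserves this inequality. We can then choose an integer $k\ge1$ with $\beta=b_q/k\le b_j$.

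Make $q$ an off-ramp with density $b_q$ and supply $s_q$. Join $j$ back to $i$ through cells $j=e_0,e_1,\dots,e_k=i$. Between $e_{l-1}$ and $e_l$ place a binary merge with an on-ramp of inflow $\beta$. Give each $e_l$ the demand $d$. Give $e_0$ the supply $s_j$, and $e_l$ the supply $b_j+l\beta$ for $l\ge1$. Since $b_j+b_q\le d$, Lemma~\ref{lem:merge} applies to each merge with $M=d$. It gives an ordering of the inputs and an on-ramp density for which $e_{l-1}$ sends $b_j+(l-1)\beta$ and the on-ramp sends $\beta$. This state is an equilibrium.

On the other hand, $f_q^*=b_q<s_q$, and $f^*_{e_l}\le f_i^*=b_q/R_{iq}<d$ for every $l$. We may therefore choose the affine supply of each $e_l$ so steep that it exceeds $f_{e_l}^*$ at density $f_{e_l}^*$. The inflow is then subcritical, and $\rho_i^*<d$. So the equilibrium above differs from $\rho^*$.

\emph{Case 3: the binary merge and all binary diverges are work conserving.} Some other rule $\Phi$ of the model has $\eta(\Phi)<1$. Apply Theorem~\ref{thm:threshold}(ii) with $\ell=1$ and the model's own binary rules.
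\end{proof}

\begin{theorem}\label{thm:universal}
For a node model, the following are equivalent:
\begin{enumerate}
\item[(i)] it is work conserving;
\item[(ii)] it is \emph{universally stable}: in every network built on it, and for every subcritical inflow, the free-flow equilibrium is globally asymptotically stable.
\end{enumerate}
The equivalence remains true if (ii) is required only for linear demand and affine supply functions.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:GAS} with $\gamma=1$ shows that (i) implies (ii). Lemma~\ref{lem:homogeneous}, whose networks have linear demands and affine supplies, gives the converse.
\end{proof}

Thus the non-monotone priority rules of Example~\ref{ex:priority} are safe on every topology. No model whose diverges follow the mixture rule with $\theta>0$ is, so the extension described in \cite[Remark 3]{LCRS} cannot hold for all networks.

We finally consider arbitrary inflows. Say that a network with a constant inflow is \emph{free of hysteresis} if either it has no equilibrium, or all its solutions are bounded and its equilibria form a connected set.

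\begin{theorem}\label{thm:hysteresis}
For a node model, the following are equivalent, where (ii)--(iv) refer to every network built on the model and every constant inflow:
\begin{enumerate}
\item[(i)] the model is monotone;
\item[(ii)] the $\ell_1$ distance between any two solutions is non-increasing;
\item[(iii)] the distance between any two solutions is non-increasing in some norm, which may depend on the network and the inflow;
\item[(iv)] the network is free of hysteresis.
\end{enumerate}
\end{theorem}

\begin{proof}
That (i) implies (ii) is \cite[Theorem 1(ii)]{LCRS}, and (ii) clearly implies (iii).

Assume (iii). If there is an equilibrium, all solutions are bounded. For connectedness we use the standard midpoint argument, cf.~\cite{Bruck73}. Given two equilibria at distance $2r$, the states within distance $r$ of both form a nonempty, compact, convex and forward invariant set. By Brouwer's theorem this set contains an equilibrium. The equilibria thus form a complete metric space in which any two points have a midpoint, and such a space is path connected. This proves (iv).

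Assume (iv). Since a subcritical free-flow equilibrium is isolated, Lemma~\ref{lem:homogeneous} shows that the model is work conserving. Suppose that one of its rules is not monotone. We will find a defect of this rule, which contradicts (iv) by Lemma~\ref{lem:realization}.

There are cells $p\ne q$ and states $\xi,\xi'$, where $\xi$ is obtained from $\xi'$ by raising the demand or lowering the supply of $p$, for which monotonicity fails at $q$. The inflows $b_j=\min\{D_j,s_j\}$ cannot cause such a failure. Hence $q$ is incoming and
\[
a_q(\xi)>a_q(\xi').
\]
Fix $p$ and $q$, and call such a pair with positive entries a \emph{witness}. The inequality survives a small common translation of both states. So witnesses exist, and their small translates are witnesses.

If $p$ is incoming, we can choose a witness for which either $a_p(\xi')>0$, or $a_p$ vanishes near both $\xi$ and $\xi'$. Indeed, if the first choice is impossible, then $a_p$ vanishes near the second state of every witness. Take a witness $(\xi,\xi')$ and a point $\xi''$ on the segment between its states with $a_q(\xi')<a_q(\xi'')<a_q(\xi)$. Both $(\xi,\xi'')$ and $(\xi'',\xi')$ are witnesses, and the latter has the required property.

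Now keep $\xi'$ fixed and perturb $\xi$. Take each perturbation small enough to preserve the strict inequalities obtained so far and, where applicable, the vanishing of $a_p$.
\begin{itemize}
\item Lower $d_q$. This makes $q$ light.
\item Lower all supplies. This makes every outgoing cell heavy, since $b_j=\min\{D_j,s_j\}>0$.
\item Raise $d_i$ for every incoming $i\ne q$ with $a_i'>0$. These cells become heavy.
\item The remaining incoming cells have $a_i'=0$. As long as one of them has $a_i>0$, lower its demand and classify it as light. Such a cell is not $p$, so its demand was previously equal to $d_i'$.
\end{itemize}
The last step ends after finitely many repetitions. The cells left over have $a_i=a_i'=0$ and are neutral. We have obtained a defect.
\end{proof}

\begin{remark}
The proof shows that monotone node models are work conserving. For diverges this was observed in the proof of \cite[Proposition 4]{LCRS}. Node models therefore fall into three nonempty classes. Monotone models are universally stable and have no hysteresis. Other work-conserving models are universally stable, but have hysteresis in some network whose inflow is not subcritical. All remaining models fail to recover in some subcritical network.
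\end{remark}

\section{Control of dynamical transportation networks}
\label{sec:control}

In this section the demand and supply functions are concave, as in the control synthesis of \cite{LCRS}.

\subsection{Throughput under constant priorities}

Speed limits, control of turning preferences and supply thresholds, as used in \cite{LCRS}, only tighten the constraints \eqref{eq:constraints}. Every solution controlled in this way is thus a trajectory in the sense of Section~\ref{sec:model}. Equilibria are selected in \cite{LCRS} from the convex set $\F$ of pairs $(x,y)$ that satisfy \eqref{eq:constraints} and
\[
\lambda_i+\sum_ky_{ki}=\sum_ky_{ik}\quad(i\notin\R^o),\qquad
\sum_ky_{ki}\le d_i(x_i)\quad(i\in\R^o).
\]
Implementing a point of $\F$ may require an actuator on every cell. To keep the queues bounded, it suffices to assign the right of way.

\begin{theorem}\label{thm:priorities}
For a constant inflow, the following are equivalent:
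\begin{enumerate}
\item[(i)] some trajectory is bounded;
\item[(ii)] $\F$ is nonempty;
\item[(iii)] there are constant priorities for which, under the rule of Example~\ref{ex:priority} and with no other control, all solutions are bounded.
\end{enumerate}
For any $(x,y)\in\F$, one may take any priorities with $y_{ij}=p_{ij}\sum_ky_{kj}$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Under (i), the averages of $(\rho,f)$ over $[0,T]$ have a limit point as $T\to\infty$. It lies in $\F$ by \eqref{eq:dyn}, \eqref{eq:constraints} and Jensen's inequality.

Let $(x,y)\in\F$ and $Y_j=\sum_iy_{ij}$. For each $j\notin\R$, increase $x_j$ until $s_j(x_j)=Y_j$. The pair remains in $\F$. The priority rule guarantees
\begin{equation}\label{eq:guarantee}
f_{ij}\ge\min\{R_{ij}d_i(\rho_i),p_{ij}s_j(\rho_j)\}.
\end{equation}
Let $\A=\{i:\rho_i>x_i\}$, so that $R_{ij}d_i(\rho_i)\ge y_{ij}=p_{ij}Y_j$ for $i\in\A$. Consider $j\notin\R$. If $j\notin\A$, then $s_j(\rho_j)\ge Y_j$, and \eqref{eq:guarantee} gives $f_{ij}\ge y_{ij}$ for $i\in\A$. If $j\in\A$, then $s_j(\rho_j)\le Y_j$, and \eqref{eq:guarantee} gives $f_{ij}\ge p_{ij}s_j(\rho_j)$ for $i\in\A$. In the latter case,
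\[
\sum_{i\notin\A}f_{ij}\le s_j(\rho_j)\sum_{i\notin\A}p_{ij}\le\sum_{i\notin\A}y_{ij}.
\]
Thus $\Delta_j(\A)\ge0$ for all $j$. Summing \eqref{eq:dyn} over $\A$ and using the balance equations for $y$, we obtain almost everywhere
\[
\frac{\de}{\de t}\|[\rho-x]_+\|_1=\sum_{i\in\R^o\cap\A}\bigl(Y_i-d_i(\rho_i)\bigr)-\sum_j\Delta_j(\A)\le0 .
\]
This proves (iii).
\end{proof}

\subsection{Robustness of optimal control}

The speed limits and turning preferences synthesized in \cite[Propositions 3 and 6]{LCRS} realize the planned equilibrium or trajectory $x^*(t)$ in free flow. Suppose that they were computed for a forecast inflow $\lambda^*$ and are applied in open loop. By Proposition~\ref{prop:comparison}, every work-conserving trajectory of the controlled network satisfies
\[
\|\rho(t)-x^*(t)\|_1\le\|\rho(0)-x^*(0)\|_1+\int_0^t\|\lambda(\tau)-\lambda^*(\tau)\|_1\,\de\tau .
\]
Perturbation bounds of this type were derived from monotonicity in \cite{CLS16}. Here the perturbations may be arbitrarily large, and the designer needs no model of how drivers share a congested merge.

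\section{Conclusions}
\label{sec:conclusions}

Within the framework of \cite{LCRS}, work conservation is necessary and sufficient for recovery in every subcritical network, and monotonicity is necessary and sufficient for the absence of hysteresis in every network. For a rule that wastes supply, the efficiency \eqref{eq:eta} is the sharp utilization threshold in work-conserving surroundings.

The converse results concern static rules that depend on demands, supplies and turning preferences. They produce a network and an initial state for which recovery fails, and do not decide the stability of a given network. The threshold is sharp for the utilization $u$. In terms of the ratio $\max_jf_j^*/C_j$, being below $\eta(\Phi)$ remains sufficient, but we have not shown this bound to be sharp for every rule. That question, and the characterization of node models with memory, are left open.

\appendix

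\section{Technical results}
\label{app:technical}

\subsection{Proof of Lemma~\ref{lem:realization}}

If the additional hypothesis of the lemma is not assumed, put $\ell=1$. We construct a \emph{congested solution}, in which the junction $\Phi$ is in state $\xi$, and an equilibrium, in which it is in state $\xi'$. Primed quantities refer to the equilibrium. With $i$ ranging over incoming and $j$ over outgoing cells of $\Phi$, put
\[
\Gamma=\sum_{i\text{ light}}(a_i-a_i')+\sum_{j\text{ light}}(b_j'-b_j)>0 .
\]
Conservation of flow at the junction gives
\begin{equation}\label{eq:gain}
\sum_{j\text{ heavy}}(b_j-b_j')-\sum_{i\text{ heavy}}(a_i-a_i')=\Gamma .
\end{equation}
In particular, there is a heavy cell.

\emph{Step 1: neutral and light cells.} A neutral cell $i$ becomes an on-ramp with inflow $a_i$ and densities $d_i,d_i'$. A light outgoing cell $j$ becomes an off-ramp with the demand and supply pairs $(b_j,s_j)$ and $(b_j',s_j')$.

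A light incoming cell $i$ receives the pairs $(d_i,a_i)$ and $(d_i',a_i')$. It is fed by a new on-ramp of inflow $3a_i$, through a diverge with preferences $(1/2,1/2)$. The other branch of this diverge is a new off-ramp whose supply is at least $3a_i$ on $[0,3a_i]$. The densities of this off-ramp are $2a_i$ and $3a_i-a_i'$, and those of the new on-ramp are twice as large. By work conservation, the diverge sends $a_i$ to cell $i$ in the first state and $a_i'$ in the second.

By Definition~\ref{def:defect}, all these pairs are realized by decreasing affine supplies. All cells of this step are stationary in both states.

\emph{Step 2: roads leaving the heavy outgoing cells.} Every remaining cell will carry a flow $\varphi$ in the congested solution and $\varphi'$ in the equilibrium. On heavy cells these are the flows given by $\Phi$, and both flows are conserved at each new junction.

For each heavy outgoing $j$, choose $k\ge1$ with $2^kb_j>b_j'$. Continue $j$ by a chain of $k$ binary merges. The main input of the $l$-th merge is the preceding cell of the chain, starting with $j$, and has $\varphi=2^{l-1}b_j$. Its side input is a new cell, called a \emph{feeder}, with the same $\varphi$. Give each feeder a flow $\varphi'\in(0,\varphi)$, so small that the last cell of the chain also has $\varphi'<\varphi$.

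Next add a road, called the \emph{trunk}, that passes through one binary merge for each chain and ends in an off-ramp $o$. At these merges the trunk is the main input and the last cell of the chain is the side input. If there are no chains, the trunk consists of $o$ alone. Give its first cell a flow $\varphi=X>0$ at least as large as the flow $\varphi$ of every side input. Fix $0<\varepsilon<\min\{X,\Gamma\}$, and give that first cell the equilibrium flow
\[
X-\varepsilon+\sum_{e\text{ last in a chain}}(\varphi_e-\varphi_e')>0 .
\]
Then $\varphi_o-\varphi_o'=\varepsilon$. At every merge, the side input has $\varphi'<\varphi$, and its flow $\varphi$ is at most that of the main input.

\emph{Step 3: a common on-ramp.} The heavy incoming cells, the feeders and the first cell of the trunk all have $\varphi'>0$, and there are at least two of them. Make them the leaves of a tree of binary diverges rooted at a new on-ramp $r$. Define $\varphi$ and $\varphi'$ on the tree by addition, take the turning preferences proportional to $\varphi'$, and put $\lambda_r=\varphi_r'$. The resulting network is acyclic. By construction,
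\[
\varphi_r=\varphi_o+\sum_{i\text{ heavy}}a_i-\sum_{j\text{ heavy}}b_j,
\]
and likewise for the primed flows. Hence \eqref{eq:gain} gives
\begin{equation}\label{eq:growth}
\lambda_r-\varphi_r=\Gamma-\varepsilon>0 .
\end{equation}

\emph{Step 4: the equilibrium.} Give each cell of Steps 2 and 3 the demand $\varphi'$, except that a heavy incoming cell keeps its demand $d_i'$. Give each a supply larger than both $\varphi$ and $\varphi'/\ell$, except that a heavy outgoing cell keeps its supply $s_j'$. All junctions of Steps 2 and 3 are then in free flow and transmit the flows $\varphi'$, while $\Phi$ is in state $\xi'$. Together with Step 1, this is an equilibrium.

\emph{Step 5: the congested solution.} Choose $M$ larger than all flows $\varphi$ and $\varphi'$, and so large that $R_{eh}M\ge\varphi_h$ for consecutive cells $e,h$ of the tree. Give each cell of Steps 2 and 3 other than $r$ the supply $\varphi$, except that a heavy outgoing cell keeps its supply $s_j$. Assign the following demands:
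\begin{itemize}
\item $d_i$ to a heavy incoming cell $i$, and $\varphi_o$ to the off-ramp $o$;
\item $M$ to every main input, and to every cell of the tree other than its root and leaves;
\item to every side input, the demand provided by Lemma~\ref{lem:merge}, with the two inputs of its merge ordered as that lemma requires;
\item $M+(\Gamma-\varepsilon)t$ to the on-ramp $r$ at time $t$.
\end{itemize}
The demand of a side input is at least $\varphi>\varphi'$. Thus every one of these cells other than $r$ has a strictly larger demand and a strictly smaller supply than in Step 4. Its two pairs are therefore realized by one decreasing affine supply function.

The merges transmit the flows $\varphi$ by Lemma~\ref{lem:merge}. The diverges of the tree do so by work conservation, since every branch has supply $\varphi$ and receives a demand of at least $\varphi$. The junction $\Phi$ is in state $\xi$, and $o$ discharges $\varphi_o$. Hence every cell other than $r$ is stationary, and the equation for $r$ is \eqref{eq:growth}. This proves (i) and (ii).

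Under the additional hypothesis, Step 1 introduces no diverge, and $\Phi$ is in free flow in state $\xi'$. The equilibrium of Step 4 is then in free flow, so its demands equal $f^*$. On every cell that is not an on-ramp, its flow is less than $\ell$ times its supply. The inflow is therefore subcritical, with $u<\ell$. \qed

\end{document}
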